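\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\Box$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathcal{S}}

\title{An elementary convergence proof for the proximal gradient method
with extrapolation in one-bit compressive sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One-bit compressive sensing leads to nonconvex nonsmooth problems on the unit
sphere. Chen, Liang and Pan solved a zero-norm regularized model and its SCAD
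surrogate by a proximal gradient method with extrapolation. They proved that
the iterates have finite length, tend to a $\tau$-stationary point, and do so
linearly if the objective has KL exponent $1/2$. We give a short proof of this
theorem, for both models and all admissible parameters, that uses only calculus
and the diagonalization of a symmetric matrix. One Taylor expansion replaces
the KL theorem for semi-algebraic functions, and one telescoping sum replaces
the KL analysis of a potential function in twice as many variables. The same
argument gives the rate $O(k^{-1/2})$ with no further assumption.
\end{abstract}

%--------------------------------------------------------------------
\section{Introduction}\label{sec1}

In one-bit compressive sensing, a sparse vector on the unit sphere
$\Sp\subset\R^n$ is estimated from the possibly corrupted signs
$b\in\{-1,1\}^m$ of its image under a matrix $\Phi\in\R^{m\times n}$. Put
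$A:={\rm Diag}(b)\Phi$ and fix $0<\gamma<\sigma/2$. Chen, Liang and Pan
\cite{CLP23} measure the misfit by
$f_{\sigma,\gamma}(x):=\sum_{i=1}^m\vartheta_{\sigma,\gamma}((Ax)_i)$, where
\[
 \vartheta_{\sigma,\gamma}(t):=\begin{cases}
  0 & \text{if } t>0,\\
  t^2/(2\gamma) & \text{if } -\gamma<t\le 0,\\
  -t-\gamma/2 & \text{if } \gamma-\sigma<t\le-\gamma,\\
  \sigma-\gamma/2-(t+\sigma+\gamma)^2/(4\gamma)
     & \text{if } -\sigma-\gamma\le t\le\gamma-\sigma,\\
  \sigma-\gamma/2 & \text{if } t<-\sigma-\gamma.
 \end{cases}
\]
For $\lambda,\rho>0$ and $a>1$, their model and its SCAD surrogate consist in
minimizing
\begin{align}
 F_{\sigma,\gamma}(x)&:=f_{\sigma,\gamma}(x)+\delta_{\Sp}(x)+\lambda\|x\|_0,
 \label{model0}\\
 G_{\sigma,\gamma,\rho}(x)&:=\Xi_{\sigma,\gamma}(x)+\delta_{\Sp}(x)
   +\lambda\rho\|x\|_1. \label{model1}
\end{align}
Here $\|x\|_0$ counts the nonzero entries of $x$, the function $\delta_{\Sp}$
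is $0$ on $\Sp$ and $+\infty$ elsewhere, and
\[
 \Xi_{\sigma,\gamma}(x):=f_{\sigma,\gamma}(x)
   -\lambda\sum_{i=1}^n\psi^*(\rho|x_i|),\qquad
 \psi^*(\omega):=\begin{cases}
  0 & \text{if } \omega\le\frac{2}{a+1},\\
  \frac{((a+1)\omega-2)^2}{4(a^2-1)}
     & \text{if } \frac{2}{a+1}<\omega\le\frac{2a}{a+1},\\
  \omega-1 & \text{if } \omega>\frac{2a}{a+1}.
 \end{cases}
\]
They apply a proximal gradient (PG) method with extrapolation to both problems.
Our subject is their convergence theorem, which is
\cite[Theorem 4.1]{CLP23} for \eqref{model0} and \cite[Theorem 4.2]{CLP23}
for \eqref{model1}.

%--------------------------------------------------------------------
\subsection{Review of related works}\label{sec1.1}

The proof in \cite{CLP23} follows the Kurdyka--{\L}ojasiewicz (KL) method of
\cite{AB09,BST14}, in the form that is usual for inertial algorithms
\cite{BCL16,Ochs19}. It introduces a potential function on $\R^n\times\R^n$,
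computes its subdifferential, and shows that it is constant on the set of
cluster points. It then calls on three outside results: the KL property of
nonsmooth semi-algebraic functions (see \cite{BDLS07}, and \cite{LT23} for a
later proof), the uniformization of this property over a compact set
\cite[Lemma 6]{BST14}, and the transfer of the exponent $1/2$ from the
objective to the potential \cite[Theorem 3.6]{LP18}. As noted in \cite{CLP23},
part of the argument can be delegated to an abstract theorem of Ochs
\cite{Ochs19}. That route still needs the KL property of the potential.

A second line of work computes KL exponents on the sphere. Gao, Liu, Chen and
Yuan \cite{GLCY16} proved the gradient inequality with exponent $3/4$ for a
quadratic on the sphere; see \cite{JL22,WX26} for global minimizers over balls
and quadrics. The closest recent work is that of Chen, Pan and Qi
\cite{CPQ26}, who obtain the exponent $3/4$ for piecewise linear-quadratic
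functions on the sphere and $1/2$ for piecewise affine ones. They use a cell
decomposition, a projection formula for limiting subgradients, and a
classification of the exponents of the pieces. Their class contains
\eqref{model1}, though not the discontinuous function \eqref{model0}. Such
results can stand in for the semi-algebraic KL theorem, but they leave the
rest of the convergence proof as it was.

%--------------------------------------------------------------------
\subsection{Main contributions}\label{sec1.2}

We prove the two theorems of \cite{CLP23} together and at full strength
(Theorem \ref{main}). No result of \cite{CLP23}, or of any other paper cited
here, is used in the proof.
\begin{itemize}
 \item[{\bf(i)}] Semi-algebraic geometry is removed. The gradient inequality
  comes from expanding the equation $\|x\|^2=1$ to second order in a Lagrange
  multiplier (Lemma \ref{quad}). We state it along sequences whose
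  \emph{values} converge. Hence we need neither a study of the cluster set nor
  a uniformization lemma, and the jumps of the zero-norm require no attention.

 \item[{\bf(ii)}] The subdifferential and the KL property of the potential
  function are removed. With $R_k:=\sum_{j\ge k}\|x^j-x^{j-1}\|^2$, finite
  length follows in one line from $R_k^{3/2}=O(R_k-R_{k+2})$, and the linear
  rate in one line from $R_k=O(R_k-R_{k+2})$.

 \item[{\bf(iii)}] As by-products we get the rate $O(k^{-1/2})$ in all cases,
  and a linear rate under a condition weaker than those of
  \cite[Lemmas 4.3 and 4.5]{CLP23} (Corollary \ref{rates}).
\end{itemize}
The contribution is the short self-contained argument, and several of its
ingredients are known. The inequality in Lemma \ref{quad} is a sequential form
of the one in \cite{GLCY16}. The reduction to quadratic pieces in
Proposition \ref{grad} is an easy case of the projection formulas of
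\cite{BDLS07,CPQ26}, and the rates in (iii) are those that correspond to the
exponents found in \cite{CPQ26}. Lemma \ref{step} is the standard pair of
one-step estimates, as in \cite[Lemma 4.1]{CLP23}. The use of $R_k$ is a
discrete version of a device of Feireisl and Simondon \cite[Lemma 7.1]{FS00}.
For non-descent methods, the KL inequality is also applied to the objective
itself in \cite{QMLM24}.

%--------------------------------------------------------------------
\section{Notation and preliminaries}\label{sec2}

We write $a_k=O(b_k)$ if there is a constant $C$ with $|a_k|\le Cb_k$ for all
large $k$. A \emph{quadratic} is a polynomial of degree at most two. Both
objectives have the form
\[
 \Theta:=f+g\quad\text{with}\quad g:=\delta_{\Sp}+p,
\]
where $(f,p)=(f_{\sigma,\gamma},\lambda\|\cdot\|_0)$ for \eqref{model0} and
$(f,p)=(\Xi_{\sigma,\gamma},\lambda\rho\|\cdot\|_1)$ for \eqref{model1}. Only
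two properties of the pair $(f,p)$ will be used.
\begin{itemize}
 \item[{\bf(P1)}] $\nabla f$ is Lipschitz continuous with a constant $L$, and
  there is a finite set $\mathcal{Q}$ of quadratics such that, at each point,
  $f$ has the same value and gradient as some member of $\mathcal{Q}$.
 \item[{\bf(P2)}] $p$ is nonnegative and lower semicontinuous, and it agrees
  with an affine function on each of the $3^n$ sets on which
  ${\rm sign}(x)\in\{-1,0,1\}^n$ is constant.
\end{itemize}
Property (P2) is clear. For (P1), note that $\vartheta_{\sigma,\gamma}$ and
$t\mapsto\psi^*(\rho|t|)$ are $C^1$ functions on $\R$ with finitely many
quadratic pieces. A member of $\mathcal{Q}$ is obtained by selecting one piece
in every summand of $f$.

%--------------------------------------------------------------------
\subsection{Proximal mapping and stationary points}\label{sec2.1}

For $\tau>0$, let $\mathcal{P}_{\tau}g(v)$ be the set of minimizers of
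$g+\frac{1}{2\tau}\|\cdot-v\|^2$. It is nonempty because $g$ is lower
semicontinuous with compact domain.

\begin{definition}
 A point $x$ is $\tau$-stationary if
 $x\in\mathcal{P}_{\tau}g(x-\tau\nabla f(x))$.
\end{definition}

Put $T(x):=\tau^{-1}x-\nabla f(x)$, $M:=\tau^{-1}+L$ and
$\kappa:=\tau^{-1}-L$, so that $T$ is $M$-Lipschitz. On $\Sp$ the proximal
term is affine, a familiar fact (see, e.g., \cite[Lemma D.1]{HW19}). Thus, for
$x\in\Sp$ and $y\in\R^n$,
\begin{equation}\label{prox}
 x\in\mathcal{P}_{\tau}g(y-\tau\nabla f(y))\iff
 g(u)\ge g(x)+\langle T(y),u-x\rangle\quad\forall u\in\Sp.
\end{equation}
For $u,x\in\Sp$ we have $\langle x,u-x\rangle=-\frac12\|u-x\|^2$. Together
with the Taylor estimate
$|f(u)-f(x)-\langle\nabla f(x),u-x\rangle|\le\frac{L}{2}\|u-x\|^2$, this gives
\begin{equation}\label{taylor}
 -\frac{M}{2}\|u-x\|^2\le f(u)-f(x)+\langle T(x),u-x\rangle
 \le-\frac{\kappa}{2}\|u-x\|^2\quad\forall u,x\in\Sp.
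\end{equation}

%--------------------------------------------------------------------
\subsection{Subdifferentials and the KL exponent}\label{sec2.2}

We need only the following definitions, and no calculus rules for them.

\begin{definition}
 Let $x\in\Sp$. We write $w\in\widehat{\partial}\Theta(x)$ if
 $\Theta(u)\ge\Theta(x)+\langle w,u-x\rangle+o(\|u-x\|)$ as $u\to x$ in $\Sp$.
 We write $w\in\partial\Theta(x)$ if there are $x^k\to x$ and $w^k\to w$ with
 $\Theta(x^k)\to\Theta(x)$ and $w^k\in\widehat{\partial}\Theta(x^k)$. In
 particular, $\widehat{\partial}\Theta(x)\subseteq\partial\Theta(x)$.
\end{definition}

\begin{definition}\label{KL}
 $\Theta$ is a KL function of exponent $1/2$ if, for each $\overline{x}$ with
 $\partial\Theta(\overline{x})\ne\emptyset$, there are $C,\eta>0$ such that
 $\Theta(x)-\Theta(\overline{x})\le C\,{\rm dist}(0,\partial\Theta(x))^2$
 whenever $\|x-\overline{x}\|<\eta$ and
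 $0<\Theta(x)-\Theta(\overline{x})<\eta$.
\end{definition}

%--------------------------------------------------------------------
\section{A gradient inequality on the sphere}\label{sec3}

We first treat a single quadratic.

\begin{lemma}\label{quad}
 Let $q$ be a quadratic on a Euclidean space and let $x^k$ be unit vectors.
 Put $\mu_k:=\langle\nabla q(x^k),x^k\rangle$ and
 $r^k:=\nabla q(x^k)-\mu_kx^k$. If $q(x^k)\to\ell$ and $r^k\to0$, then
 $q(x^k)-\ell=O(\|r^k\|^{4/3})$.
\end{lemma}
\begin{proof}
 Write $E_k:=q(x^k)-\ell$ and $\varepsilon_k:=\|r^k\|$. If the claim fails,
 then along a subsequence
 \[
  E_k\ne0,\qquad \varepsilon_k^{4/3}=o(|E_k|),\qquad x^k\to z,\qquad
  t_k:=\mu_k-\mu\to0
 \]
 for some unit vector $z$ and some $\mu\in\R$. We stay on this subsequence and
 drop the index $k$. The quadratic $q-\frac{\mu}{2}(\|\cdot\|^2-1)$ equals $q$
 on the sphere, and it has value $\ell$ and gradient $0$ at $z$. In an
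 orthonormal eigenbasis of its Hessian, with eigenvalues $\nu_i$, we therefore
 have
 \begin{equation}\label{diag}
  2E=\sum_i\nu_i(x_i-z_i)^2\quad\text{and}\quad \nu_i(x_i-z_i)=tx_i+r_i.
 \end{equation}
 Let $I:=\{i\,|\,\nu_i\ne0\}$ and $\alpha_j:=\sum_{i\in I}z_i^2/\nu_i^{\,j}$
 for $j=1,2$. For $i\in I$,
 \begin{equation}\label{coord}
  x_i-z_i=\frac{tz_i+r_i}{\nu_i-t}
  =\Big(\frac{t}{\nu_i}+\frac{t^2}{\nu_i^2}\Big)z_i+O(|t|^3+\varepsilon),
 \end{equation}
 and so
 \begin{equation}\label{value}
  2E=\alpha_1t^2+O(|t|^3+|t|\varepsilon+\varepsilon^2).
 \end{equation}
 In particular $E=O(t^2+\varepsilon^2)$. Since $\varepsilon^2=o(|E|)$, it
 follows that $E=O(t^2)$. Hence $t\ne0$ eventually, and
 $\varepsilon=o(|t|^{3/2})$.

 For $i\notin I$, \eqref{diag} now gives $x_i=-r_i/t\to0$, so $z_i=0$. As
 $\|z\|=1$, this shows that $\alpha_2>0$. Using \eqref{coord} for $i\in I$ and
 $|x_i|\le\varepsilon/|t|$ for $i\notin I$, we obtain
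 \begin{equation}\label{sphere}
  0=\|x\|^2-\|z\|^2
   =2\alpha_1t+3\alpha_2t^2+O(|t|^3+\varepsilon+\varepsilon^2/t^2).
 \end{equation}
 Every term after $2\alpha_1t$ is $o(|t|)$, so $\alpha_1=0$. Dividing
 \eqref{sphere} by $t^2$ then yields
 $3\alpha_2=O(|t|+\varepsilon/t^2+(\varepsilon/t^2)^2)$. Thus
 $\varepsilon/t^2$ stays away from $0$, that is, $t=O(\varepsilon^{1/2})$.
 Now \eqref{value} gives $E=O(\varepsilon^{3/2})=o(|E|)$, which contradicts
 $E\ne0$.
\end{proof}

The inequality passes to $\Theta$ because only finitely many quadratics are
involved.

\begin{proposition}\label{grad}
 Let $x^k\in\Sp$ and $w^k\in\widehat{\partial}\Theta(x^k)$. If
 $\Theta(x^k)\to\ell$ and $w^k\to0$, then
 $\Theta(x^k)-\ell=O(\|w^k\|^{4/3})$.
\end{proposition}
\begin{proof}
 To each $x\in\Sp$ we attach a pair $(V,q)$. The space $V$ consists of the
 vectors that vanish off the support of $x$. The quadratic $q$ on $V$ is the
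 sum of a member of $\mathcal{Q}$ that matches $f$ at $x$ as in (P1) and the
 affine function that (P2) assigns to ${\rm sign}(x)$. Only finitely many pairs
 occur. The points of $V$ near $x$ have the same signs as $x$, so
 \[
  \Theta(x)=q(x)\quad\text{and}\quad
  \Theta(u)=q(u)+o(\|u-x\|)\ \text{ as } u\to x \text{ in } \Sp\cap V.
 \]
 Let $w\in\widehat{\partial}\Theta(x)$, and let $v\in V$ be a unit vector
 orthogonal to $x$. Put $u=x\cos\theta+v\sin\theta$ in the definition of
 $\widehat{\partial}\Theta(x)$ and let $\theta\to0$ from either side. This
 gives $\langle\nabla q(x),v\rangle=\langle w,v\rangle$, where the gradient is
 taken in $V$. Consequently,
 \begin{equation}\label{tangent}
  \big\|\nabla q(x)-\langle\nabla q(x),x\rangle x\big\|\le\|w\|.
 \end{equation}
 Now sort the indices $k$ into finitely many classes according to the pair
 attached to $x^k$, and apply Lemma \ref{quad} and \eqref{tangent} to each
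 infinite class.
\end{proof}

%--------------------------------------------------------------------
\section{Convergence of the PG method with extrapolation}\label{sec4}

The following scheme is PGe-znorm of \cite{CLP23} when
$\Theta=F_{\sigma,\gamma}$, and PGe-scad when $\Theta=G_{\sigma,\gamma,\rho}$.

\medskip\hrule\smallskip
\noindent{\bf Algorithm 1.} Take $x^{-1}=x^0\in\Sp$ and numbers $\tau>0$ and
$\beta_{\max}\ge0$ with
\begin{equation}\label{param}
 c:=\kappa/2-M\beta_{\max}>0.
\end{equation}
For $k=0,1,2,\ldots$, take any $\beta_k\in[0,\beta_{\max}]$ and let
\[
 y^k:=x^k+\beta_k(x^k-x^{k-1}),\qquad
 x^{k+1}\in\mathcal{P}_{\tau}g(y^k-\tau\nabla f(y^k)).
\]
\hrule\medskip

\begin{remark}
 The parameters in \cite{CLP23} satisfy $\tau L<1-\varsigma$ and
 $\beta_{\max}\le\sqrt{\kappa\varsigma/\tau}/(2M)$ for some
 $\varsigma\in(0,1)$. The first inequality says that $\varsigma/\tau<\kappa$,
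 so the second implies \eqref{param}. Hence Algorithm 1 covers all the
 parameters allowed there.
\end{remark}

For a sequence produced by Algorithm 1, write
\[
 d_k:=\|x^k-x^{k-1}\|,\qquad s_k:=(d_k^2+d_{k+1}^2)^{1/2},\qquad
 R_k:=\sum_{j\ge k}d_j^2.
\]

\begin{lemma}\label{step}
 The iterates of Algorithm 1 have the following properties.
 \begin{itemize}
  \item[(i)] $R_0<\infty$, the values $\Theta(x^k)$ tend to some $\ell\in\R$,
   and
   \begin{equation}\label{tail}
    cR_k\le\Theta(x^{k+1})-\ell+Ms_k^2\quad\text{for all } k\ge0.
   \end{equation}
  \item[(ii)] $w^{k+1}:=T(y^k)-T(x^{k+1})$ belongs to
   $\widehat{\partial}\Theta(x^{k+1})$, and $\|w^{k+1}\|\le2Ms_k\to0$.
 \end{itemize}
\end{lemma}
\begin{proof}
 By \eqref{prox},
 \begin{equation}\label{opt}
  g(u)\ge g(x^{k+1})+\langle T(y^k),u-x^{k+1}\rangle\quad\forall u\in\Sp.
 \end{equation}
 {\bf(i)} Combine \eqref{opt} for $u=x^k$ with the upper bound in
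 \eqref{taylor} for $(u,x)=(x^{k+1},x^k)$:
 \[
  \Theta(x^{k+1})-\Theta(x^k)+\frac{\kappa}{2}d_{k+1}^2
  \le\langle T(y^k)-T(x^k),x^{k+1}-x^k\rangle
  \le\frac{M\beta_{\max}}{2}(d_k^2+d_{k+1}^2).
 \]
 So the numbers $H_k:=\Theta(x^k)+\frac12M\beta_{\max}d_k^2$ satisfy
 $cd_{k+1}^2\le H_k-H_{k+1}$. They are bounded below by $\min_{\Sp}f$, and
 hence decrease to a limit $\ell$. Summing gives $cR_{k+2}\le H_{k+1}-\ell$.
 Therefore $R_0<\infty$, $d_k\to0$ and $\Theta(x^k)\to\ell$. Adding $cs_k^2$
 to both sides and using $c+\frac12M\beta_{\max}\le M$ yields \eqref{tail}.

 \noindent{\bf(ii)} Adding \eqref{opt} to the lower bound in \eqref{taylor}
 for $x=x^{k+1}$ gives
 \[
  \Theta(u)\ge\Theta(x^{k+1})+\langle w^{k+1},u-x^{k+1}\rangle
   -\frac{M}{2}\|u-x^{k+1}\|^2\quad\forall u\in\Sp.
 \]
 Thus $w^{k+1}\in\widehat{\partial}\Theta(x^{k+1})$. Since $\beta_{\max}<1$ by
 \eqref{param}, we also have $\|w^{k+1}\|\le M(d_k+d_{k+1})\le2Ms_k$.
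\end{proof}

We can now prove Theorems 4.1 and 4.2 of \cite{CLP23}.

\begin{theorem}\label{main}
 Let $\Theta$ be $F_{\sigma,\gamma}$ or $G_{\sigma,\gamma,\rho}$. Every
 sequence $\{x^k\}$ produced by Algorithm 1 satisfies the following.
 \begin{itemize}
  \item[(i)] $\sum_k\|x^{k+1}-x^k\|<\infty$, and $x^k$ tends to a
   $\tau$-stationary point $x^*$.
  \item[(ii)] If $\Theta$ is a KL function of exponent $1/2$, then
   $\|x^k-x^*\|=O(\varrho^k)$ for some $\varrho\in(0,1)$.
 \end{itemize}
\end{theorem}
\begin{proof}
 {\bf(i)} Lemma \ref{step} and Proposition \ref{grad} give
 $\Theta(x^{k+1})-\ell=O(s_k^{4/3})$. By \eqref{tail} and $s_k\to0$, there is
 $C>0$ such that
 \begin{equation}\label{key}
  R_k^{3/4}\le Cs_k\quad\text{for all large } k.
 \end{equation}
 Note that $R_k-R_{k+2}=s_k^2$. For large $k$ with $R_k>0$, the concavity of
 $t^{1/4}$ therefore gives
 \begin{equation}\label{tele}
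  R_k^{1/4}-R_{k+2}^{1/4}\ge\frac{s_k^2}{4R_k^{3/4}}
  \ge\frac{s_k}{4C}\ge\frac{d_k}{4C}.
 \end{equation}
 If $R_k=0$, both ends of \eqref{tele} vanish. The left side telescopes, so
 $\sum_kd_k<\infty$. Hence $x^k$ and $y^k$ tend to a common limit $x^*\in\Sp$.

 Taking $u=x^*$ in \eqref{opt} shows that $\limsup_k g(x^k)\le g(x^*)$. By
 lower semicontinuity $g(x^k)\to g(x^*)$, and so $\Theta(x^*)=\ell$. Letting
 $k\to\infty$ in \eqref{opt} now gives the right side of \eqref{prox} with
 $x=y=x^*$. Thus $x^*$ is $\tau$-stationary.

 \noindent{\bf(ii)} Since $w^k\to0$ and $\Theta(x^k)\to\Theta(x^*)$, we have
 $0\in\partial\Theta(x^*)$. Definition \ref{KL} at $x^*$ provides $C'>0$ with
 \begin{equation}\label{half}
  \Theta(x^{k+1})-\ell\le C'\|w^{k+1}\|^2\quad\text{for all large } k,
 \end{equation}
 the inequality being trivial when its left side is not positive. By
 \eqref{tail} and Lemma \ref{step} (ii), there is $K>1$ such that
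 $R_k\le Ks_k^2=K(R_k-R_{k+2})$ for all large $k$. This means that
 $R_{k+2}\le\varrho^4R_k$ with $\varrho:=(1-1/K)^{1/4}$. Hence
 $d_k\le R_k^{1/2}=O(\varrho^k)$ and
 $\|x^k-x^*\|\le\sum_{j>k}d_j=O(\varrho^k)$.
\end{proof}

This completes the proof of the theorem. The same estimates give two rates that
do not assume a KL exponent.

\begin{corollary}\label{rates}
 In the setting of Theorem \ref{main}, the following statements hold.
 \begin{itemize}
  \item[(i)] $\|x^k-x^*\|=O(k^{-1/2})$.
  \item[(ii)] If $f$ is affine near $x^*$, then $\|x^k-x^*\|=O(\varrho^k)$ for
   some $\varrho\in(0,1)$.
 \end{itemize}
\end{corollary}
\begin{proof}
 {\bf(i)} We may assume that all $R_k$ are positive, since otherwise $x^k$ is
 eventually constant. By the convexity of $t^{-1/2}$ and \eqref{key},
 \[
  R_{k+2}^{-1/2}-R_k^{-1/2}\ge\frac{s_k^2}{2R_k^{3/2}}\ge\frac{1}{2C^2}
  \quad\text{for all large } k,
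 \]
 so $R_k=O(k^{-2})$. Summing \eqref{tele} gives $\|x^k-x^*\|\le8CR_k^{1/4}$
 for all large $k$.

 \noindent{\bf(ii)} It suffices to prove \eqref{half}. In the proof of
 Proposition \ref{grad}, use the affine formula of $f$ at all points near
 $x^*$. On each infinite class of indices we then have
 $q=q(0)+\langle v,\cdot\rangle$ with $v\in V$, and \eqref{tangent} reads
 \[
  0\le\|v\|^2-\langle v,x^k\rangle^2\le\|w^k\|^2.
 \]
 If $v=0$, then $\Theta(x^k)=\ell$ on this class. Otherwise the limit
 $\xi:=\ell-q(0)$ of $\langle v,x^k\rangle$ satisfies $\xi^2=\|v\|^2>0$, and
 the middle expression equals
 $(\ell-\Theta(x^k))(\xi+\langle v,x^k\rangle)$. The second factor tends to
 $2\xi\ne0$, so $\Theta(x^k)-\ell=O(\|w^k\|^2)$.
\end{proof}

\begin{remark}
 The function $f_{\sigma,\gamma}$ is affine near $x^*$ if no entry of $Ax^*$
 lies in $[-\gamma,0]\cup[-\sigma-\gamma,\gamma-\sigma]$. So is
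 $\Xi_{\sigma,\gamma}$ if, in addition, $|x_i^*|>\frac{2a}{\rho(a+1)}$
 whenever $x_i^*\ne0$. The hypotheses of Lemmas 4.3 and 4.5 of \cite{CLP23}
 imply the respective conditions at every critical point. Hence
 Corollary \ref{rates} (ii) contains the linear convergence obtained from
 those lemmas, and it needs no lower bound on $\lambda\rho$.
\end{remark}

%--------------------------------------------------------------------
\section{Conclusion}\label{sec5}

We derived the convergence theorems of Chen, Liang and Pan from a second-order
expansion of the sphere constraint and an inequality between tails of
$\sum_k\|x^{k+1}-x^k\|^2$. The proof uses only (P1) and (P2), so it applies
without change to other $C^1$ piecewise quadratic losses on the sphere, such as
the one-sided $\ell_2$ loss and the Huber loss. We have not determined whether
the rate $O(k^{-1/2})$ is attained for the particular models \eqref{model0}
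and \eqref{model1}.

\begin{thebibliography}{99}\small

\bibitem{AB09} H. Attouch and J. Bolte, On the convergence of the proximal
algorithm for nonsmooth functions involving analytic features,
\emph{Math. Program.} 116 (2009), 5--16.

\bibitem{BDLS07} J. Bolte, A. Daniilidis, A. Lewis and M. Shiota, Clarke
subgradients of stratifiable functions, \emph{SIAM J. Optim.} 18 (2007),
556--572.

\bibitem{BST14} J. Bolte, S. Sabach and M. Teboulle, Proximal alternating
linearized minimization for nonconvex and nonsmooth problems,
\emph{Math. Program.} 146 (2014), 459--494.

\bibitem{BCL16} R. I. Bo\c{t}, E. R. Csetnek and S. C. L\'aszl\'o, An inertial
forward-backward algorithm for the minimization of the sum of two nonconvex
functions, \emph{EURO J. Comput. Optim.} 4 (2016), 3--25.

\bibitem{CLP23} K. Chen, L. Liang and S. Pan, Computing one-bit compressive
sensing via zero-norm regularized DC loss model and its surrogate,
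arXiv:2303.09738, 2023.

\bibitem{CPQ26} Y. Chen, S. Pan and A. Qi, Explicit KL exponents for PLQ
functions on the sphere, arXiv:2611.32392, 2026.

\bibitem{FS00} E. Feireisl and F. Simondon, Convergence for semilinear
degenerate parabolic equations in several space dimensions,
\emph{J. Dynam. Differential Equations} 12 (2000), 647--673.

\bibitem{GLCY16} B. Gao, X. Liu, X. Chen and Y. Yuan, On the {\L}ojasiewicz
exponent of the quadratic sphere constrained optimization problem,
arXiv:1611.08781, 2016.

\bibitem{HW19} W. Huang and K. Wei, Riemannian proximal gradient methods
(extended version), arXiv:1909.06065, 2019.

\bibitem{JL22} R. Jiang and X. Li, H\"olderian error bounds and
Kurdyka--{\L}ojasiewicz inequality for the trust region subproblem,
\emph{Math. Oper. Res.} 47 (2022), 3025--3050.

\bibitem{LT23} A. S. Lewis and T. Tian, The complexity of first-order
optimization methods from a metric perspective, arXiv:2305.03208, 2023.

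\bibitem{LP18} G. Li and T. K. Pong, Calculus of the exponent of
Kurdyka--{\L}ojasiewicz inequality and its applications to linear convergence
of first-order methods, \emph{Found. Comput. Math.} 18 (2018), 1199--1232.

\bibitem{Ochs19} P. Ochs, Unifying abstract inexact convergence theorems and
block coordinate variable metric iPiano, \emph{SIAM J. Optim.} 29 (2019),
541--570.

\bibitem{QMLM24} J. Qiu, B. Ma, X. Li and A. Milzarek, A KL-based analysis
framework with applications to non-descent optimization methods,
arXiv:2406.02273, 2024.

\bibitem{WX26} S. Wu and Y. Xia, Sharp gradient exponents for
equality-constrained generalized trust-region subproblems,
arXiv:2612.36926, 2026.

\end{thebibliography}
\end{document}
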